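# Penalty Coefficients, Lower Bounds and Infeasibility Detectors for Infeasible-Start Potential-Reduction Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the potential-reduction methods of Nesterov, Todd and Ye for the shifted homogeneous self-dual model, started on the central path, as a function of their penalty coefficient $\gamma$. Let $\nu$ be the barrier parameter. For each large $\nu$ we give one strictly feasible second-order cone problem on which, for every $0\le\gamma\le\sqrt{\nu+1}-1$ and every choice of positive step sizes, these methods need $\Omega(\frac{\nu}{1+\gamma}\ln\frac\nu\epsilon)$ iterations to find an $\epsilon$-solution. Damped Newton steps attain this bound.

We also determine, up to a constant factor, which penalties allow the damped method to detect infeasibility. If $\gamma\ge\sqrt{\nu+1}-1$ and $\nu\ge35$, it stays in a fixed neighborhood of the central path, for every cone and barrier, and so yields weak infeasibility detectors. If $1+\gamma\le c_0\sqrt\nu$, where $c_0>0$ is an absolute constant, it can run forever without an answer, both on a strongly infeasible problem and on a solvable one.

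## 1 Introduction

Nesterov, Todd and Ye [10], building on de Ghellinck and Vial [2] and Nesterov [7], solve a pair of conic problems by driving a convex barrier $\Phi$ to $-\infty$ on a shifted self-dual set. Their potential-reduction methods add to $\Phi$ a penalty for leaving the central path, with coefficient $\gamma=\sqrt{\nu+1}-1$. On strictly feasible problems this gives the same $O(\sqrt\nu\ln\frac\nu\epsilon)$ estimate as path following. For problems that are only solvable, or are strongly infeasible, their general results require path following. They point out this discrepancy in [10, Section 6.4] and remove it for a special class of ill-posed problems. The later detectors of Karimi and Tunçel [5] also rely on path following.

We ask whether the penalty can be reduced or dropped, and whether potential reduction can detect infeasibility. There are three results.

First, with the original or any larger penalty, and $\nu\ge35$, damped Newton steps keep the functional proximity measure at most 4. The weak detectors of [10] therefore apply to this method as it stands.

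Second, a smaller penalty costs exactly what the standard analysis suggests. For large $\nu$ and any fixed $0\le\gamma\le\sqrt{\nu+1}-1$, one strictly feasible problem requires $\Omega(\frac\nu{1+\gamma}\ln\frac\nu\epsilon)$ iterations for all $\epsilon\le1$. This holds for both potential-reduction directions of [10] and for arbitrary positive step sizes, even ones planned over the whole run. In particular, Newton's method for $\Phi$ alone is slower than the penalized method by a factor of order $\sqrt\nu$, and no line search repairs this.

Third, dividing the original penalty by a sufficiently large constant destroys detection, although it changes the estimate for strictly feasible problems only by a constant. The variable that should tend to infinity can then tend to zero under damped Newton steps.

The closest lower bounds that we know concern linear programming. Bertsimas and Luo [1] show that the square-root estimate is tight for several potential-reduction methods with line searches. Todd and Ye [12] prove a cube-root bound for long-step primal-dual methods. Powell [11] shows that Karmarkar's method can need linearly many iterations on a discretized disc. Our bound gives the whole dependence on the penalty and the accuracy, for all step sizes, but it uses a nonpolyhedral cone: an orthant times the cone of $2\times2$ positive semidefinite matrices.

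Two ideas in our examples have earlier sources. A curved boundary obstructs interior-point methods in [11] and in Muramatsu and Vanderbei [6]. Repeated constraints are used to move the central path by Deza, Nematollahi and Terlaky [3]. Our positive result is related to those of Güler and Ye [4], on limit points of certain potential-reduction algorithms, and Tütüncü [13], on continuous trajectories, both for the orthant.

Section 2 describes the model and the methods. Sections 3, 4 and 5 prove the three results in the order above, and an appendix contains a lemma used in Section 5. Statement numbers for [10] refer to its version of May 1996.

## 2 The shifted problem and the penalty methods

Consider the dual problems
$$\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \max\{\langle b,y\rangle: A^Ty+s=c,\ s\in K^*\}.$$
Here $K$ is a closed pointed convex cone with nonempty interior, $F$ is a $\nu$-logarithmically homogeneous self-concordant barrier for $K$, and $F_*$ is the conjugate barrier. As in [10], $b\ne0$, and $c$ and the rows of $A$ are linearly independent. Throughout, $n:=\nu+1$.

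We always use a *central start* $u_0$: we choose $x_0\in\operatorname{int}K$ and $y_0$, and set $s_0=-F'(x_0)$, $\tau_0=\kappa_0=1$. Let $Q$ consist of the points $u=(x,y,s,\tau,\kappa)$ with $x\in\operatorname{int}K$, $s\in\operatorname{int}K^*$, $\tau,\kappa>0$, at which
$$Ax-\tau b,\qquad A^Ty+s-\tau c,\qquad \langle c,x\rangle-\langle b,y\rangle+\kappa$$
take the same values as at $u_0$. On $Q$ define
$$\Phi=F(x)+F_*(s)-\ln(\tau\kappa)-1,\qquad \mu=\frac{\langle s,x\rangle+\tau\kappa}{n},\qquad \Omega=\Phi+n(\ln\mu+1).$$
All derivatives are taken within the affine hull of $Q$. We use the following facts from [10, Sections 2 and 3].

* The function $\mu$ is affine, and $\Phi$ is a nondegenerate $2n$-self-concordant barrier. We write $d$ for the derivative of $n\mu$.
* For each $\hat\mu>0$, the function $\Phi+n\mu/\hat\mu$ has a unique minimizer $u(\hat\mu)$. There $s=-\hat\mu F'(x)$ and $\tau\kappa=\mu=\hat\mu$. These points form the central path, and $u_0=u(1)$.
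* The proximity measure $\Omega$ is nonnegative and vanishes on the central path.

The tests of [10] for an *$\epsilon$-solution* and for an *$\epsilon$-certificate* of infeasibility (the weak detector) are, respectively,
$$\max\{1/\tau,\ n\mu/\tau^2\}\le\epsilon\qquad\text{and}\qquad \kappa\ge\max\{1,\tau\}/\epsilon. \tag{2.1}$$

The pair is *solvable* if it has optimal solutions $x^*,(y^*,s^*)$ with no duality gap. We then put $R=1+\langle s_0,x^*\rangle+\langle s^*,x_0\rangle$. It is *strongly primal infeasible* if $A^T\hat y+\hat s=0$ and $\langle b,\hat y\rangle=1$ for some $\hat y$ and $\hat s\in K^*$, and then $R=1+\langle\hat s,x_0\rangle$. It is *strongly dual infeasible* if $A\hat x=0$ and $\langle c,\hat x\rangle=-1$ for some $\hat x\in K$, and then $R=1+\langle s_0,\hat x\rangle$. By [10, Lemma 3 and Theorem 10], every point with $\Omega\le4$ satisfies
$$\tau\kappa\ge e^{-5}\mu,\qquad \kappa\le R\ \text{ (solvable case)},\qquad \tau\le R\ \text{ (infeasible cases)}. \tag{2.2}$$

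Fix $\gamma\ge0$ and let $\beta:=1/(1+\gamma)$. The *penalty potential* is
$$P_\gamma=\Phi+n(1-\beta)(\ln\mu+1)=\Omega-n\beta(\ln\mu+1).$$
The *Newton direction* is $\Delta u=-[\Phi''(u)]^{-1}P_\gamma'(u)$. Let $\lambda$ be its norm in the metric $\Phi''(u)$. The *damped method* [10, (4.1)] is
$$u_+=u+\Delta u/(1+\lambda).$$

For a self-scaled barrier [9] there is a second direction. Put $\bar x=(x;\tau)$, $\bar s=(s;\kappa)$ and $\bar F=F-\ln\tau$, and let $\bar w$ be the scaling point, $\bar F''(\bar w)\bar x=\bar s$. The *symmetric direction* is the unique direction parallel to $Q$ with
$$\bar F''(\bar w)\Delta\bar x+\Delta\bar s=-\mu\bar F'(\bar x)-(1-\beta)\bar s. \tag{2.3}$$
For $\gamma=\sqrt n-1$ it is a positive multiple of the direction in [10, Section 5.3].

Let $\omega(t)=t-\ln(1+t)$ and $\omega_*(t)=-t-\ln(1-t)$. Note that $t^2/2\le\omega_*(t)\le t^2/(2(1-t))$ on $[0,1)$. For a nondegenerate self-concordant function $f$ with Newton decrement $\lambda$ at $u$, the following facts are standard [8, Section 4.1].

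* A Newton step of size $\alpha<1/\lambda$ decreases $f$ by at least $\alpha\lambda^2-\omega_*(\alpha\lambda)$. This equals $\omega(\lambda)$ for $\alpha=1/(1+\lambda)$, and is at least $\alpha\lambda^2/2$ for $\alpha\le1/(1+\lambda)$.
* If $\lambda<1$, then $f$ attains its minimum and $f(u)-\min f\le\omega_*(\lambda)$.

The usual analysis gives the following estimate.

**Proposition 1** *The iterates of the damped method satisfy*
$$\ln\mu(u_k)\ge\frac k{12}\min\Big\{\frac{1+\gamma}{n},\ \frac1{1+\gamma}\Big\}.$$

**Proof:** The direction at $u$ is the ordinary Newton direction of $f=\Phi+(1-\beta)n\mu(\cdot)/\mu(u)$. By concavity of the logarithm, the step decreases $P_\gamma$ at least as much as $f$.

Let $\sigma=\min\{1,\beta\sqrt n\}$. If $\beta=1$, then $f$ is unbounded below and $\lambda\ge1$. Otherwise $f$ is minimized at the central point with parameter $\mu(u)/(1-\beta)$, so
$$f(u)-\min f=\Omega(u)+n\omega_*(\beta)\ge\sigma^2/2.$$
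In both cases $\lambda\ge\sigma/2$, and $P_\gamma$ decreases by at least $\omega(\sigma/2)\ge\sigma^2/12$. Since $\Omega(u_k)\ge0=\Omega(u_0)$, we get $n\beta\ln\mu(u_k)\ge k\sigma^2/12$. □

## 3 Large penalties: weak detectors from damped steps

A decrease of $P_\gamma$ does not by itself bound $\Omega$, because growth of $\mu$ can compensate for a loss of centrality. We show that this does not happen with damped steps.

**Theorem 1** *Let $\nu\ge35$ and $\gamma\ge\sqrt{\nu+1}-1$. Then all iterates of the damped method satisfy $\Omega\le4$. Consequently, for $\epsilon\le1$, within $O((1+\gamma)\ln\frac{\nu R}\epsilon)$ iterations it passes the first test in (2.1) if the pair is solvable, and the second if the pair is strongly primal or dual infeasible.*

**Proof:** Here $\beta\le n^{-1/2}\le1/6$. Let $\xi=\mu(u_+)/\mu(u)-1$. The decrease of the function $f$ above gives
$$\Omega(u_+)-\Omega(u)\le-\omega(\lambda)+n[\ln(1+\xi)-(1-\beta)\xi].$$
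For $0<t<1$ we have $\ln(1+\xi)-(1-t)\xi\le\omega_*(t)$. Taking $t=\beta$ and $t=\beta/2$, we obtain
$$\Omega(u_+)-\Omega(u)\le\tfrac35,\qquad \Omega(u_+)-\Omega(u)\le-\omega(\lambda)+\tfrac12n\beta\xi+\tfrac3{22}. \tag{3.1}$$

In the dual local norm, write $P_\gamma'(u)=g-a\,d/\|d\|$ with $g$ orthogonal to $d$, and let $\delta=\|g\|$. Then $\lambda^2=\delta^2+a^2$. Moreover, $\delta$ is the Newton decrement of $\Phi$ on the slice where $\mu=\mu(u)$, and $\Omega(u)$ is the optimality gap of $\Phi$ on that slice. If $\delta<0.975$, it follows that
$$\Omega(u_+)\le\omega_*(0.975)+\tfrac35<4.$$

Suppose that $\delta\ge0.975$. We have $n\xi=a\|d\|/(\mu(1+\lambda))$. The component of $-\Phi'(u)$ along $d$ is $a+(1-\beta)\|d\|/\mu$, and it is at most $\sqrt{2n}$. Thus $a>0$ implies $\|d\|/\mu\le1.7\sqrt n$. For either sign of $a$, (3.1) now gives
$$(1+\lambda)[\Omega(u_+)-\Omega(u)]\le0.85|a|-H(\lambda),\qquad H(\lambda):=(1+\lambda)\big(\omega(\lambda)-\tfrac3{22}\big).$$
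The function $H$ is convex, with $H(1.2)=0.6053\ldots$ and $H'(1.2)=1.4751\ldots$. Hence $H(\lambda)\ge1.475\lambda-1.165$. By the Cauchy–Schwarz inequality, $0.85|a|+1.2\delta\le1.475\lambda$. The right-hand side above is therefore at most $1.165-1.2\delta<0$, and $\Omega$ decreases. This proves the first assertion by induction.

By (2.2), the relevant test holds once $\mu\ge e^{10}nR^2/\epsilon$. Proposition 1 completes the proof. □

## 4 A lower bound for arbitrary step sizes

### 4.1 The problem

Let $K=\mathbb S^2_+\times\mathbb R^N_+$, with the barrier $-\ln\det X-\sum\ln x_i$. Thus $n=N+3$. Consider
$$\min\{X_{22}:\ X_{11}=1,\ x_i=X_{12}\ (i=1,\dots,N),\ (X,x)\in K\}. \tag{4.1}$$
This is the problem of minimizing $\xi^2$ subject to $N$ copies of the constraint $\xi\ge0$. Its dual minimizes $S_{11}$ subject to $S_{22}=1$, $2S_{12}=-\sum s_i$ and $(S,s)\in K$.

We shall only meet points of the form
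$$X=\begin{pmatrix}\tau&\xi\\ \xi&\sigma\end{pmatrix},\quad S=\begin{pmatrix}\sigma&-\xi\\ -\xi&\tau\end{pmatrix},\quad x_i=\xi,\quad s_i=\frac{2\xi}N,\quad \kappa=n-2\sigma. \tag{4.2}$$
The starting point has $\tau=1$, $\xi^2=N/2$ and $\sigma=1+N/2$. It is central and strictly feasible for both problems, so the feasibility measure $\rho_f$ of [10] has its best possible value, 1. On $Q$ we have $\kappa=n-X_{22}-S_{11}$ and $\mu=\tau$.

Introduce
$$\zeta=\frac{2\xi^2}\tau,\qquad w=\sigma-\frac{\xi^2}\tau,\qquad p=\frac{Nw}\zeta,\qquad q=\frac{N\kappa}\zeta,\qquad T=\frac\tau\xi .$$
Then $\zeta+2w+\kappa=n$, and initially $p=q=1$. The quantity $p$ measures the distance to the curved boundary. The quantity $T$ measures progress, since
$$\mu=T^2\zeta/2\le(n/N)(T/T_0)^2. \tag{4.3}$$

### 4.2 The search directions

A prime denotes differentiation along the search direction, and $a_\xi=\xi'/\xi$, $a_\tau=\tau'/\tau$, and so on. Put $h=a_\tau-a_\xi$. For a feasible step of size $\alpha>0$ within (4.2), let
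$$\hat\alpha=\frac{\alpha}{1+\alpha a_\xi}>0,\qquad \pi=\hat\alpha h.$$
The step multiplies $T$ by $1+\pi>0$, and multiplies $\sigma/\xi$ by $1+\tilde\pi$, where $\tilde\pi=\hat\alpha(a_\sigma-a_\xi)$. Since $N/2+p=(N/2)T\sigma/\xi$, we have $(N/2+p)(\pi+\tilde\pi)=\hat\alpha p'$. Therefore
$$p_+=p+\hat\alpha p'(1+\pi)-(N/2+p)\pi^2. \tag{4.4}$$

**Lemma 1** *Both directions preserve the form (4.2), and $\hat\alpha p'=\theta p(1-p)$ for a number $\theta>0$ with the following properties.*

1. *In a run using the symmetric direction, $\kappa\equiv1$ and*
$$\theta p=\hat\alpha\,\frac{N+2p}{N+2},\qquad \pi=\frac{\hat\alpha}2\Big(\beta+\frac{2-2p}{N+2}\Big).$$
2. *For the Newton direction, $\pi=\theta\chi p$ and*
$$q_+=q(1+\pi)\big[1+\theta(1-(1+\chi)q)\big], \tag{4.5}$$
*where, with $Y=N+2p+q$ and $Z=2p^2+q^2$,*
$$\chi=\frac{Y-(1-\beta)(N+Z)}{(1-\beta)(Np+Z)+(N+3p)Y/n}>-1. \tag{4.6}$$

**Proof:** 1. In (4.2), $S=(\det X)X^{-1}$, and the scaling point of this block is $X/\sqrt{\det X}$. For a direction within (4.2), equation (2.3) therefore says that each of the products $\Pi=2\xi^2/N$, $\det X$, $\tau\kappa$ satisfies $\Pi'=\tau-(1-\beta)\Pi$. These equations have the solution
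$$\tau'=\beta\tau,\qquad \zeta'=N-\zeta,\qquad w'=1-w,\qquad \kappa'=1-\kappa,$$
which by uniqueness is the symmetric direction. Thus $\kappa$ stays equal to 1, and $N/\zeta=(N+2p)/(N+2)$. Also $p'=(N/\zeta)(1-p)$ and $2h=\beta+1-N/\zeta$, as required.

2. The set $Q$ and the functions $\Phi,\mu$ are invariant under permutations of the $s_i$. On the subspace where these are equal, they are also invariant under the exchange of $(X_{12},X_{22})$ with $(-S_{12},S_{11})$. Hence the Newton direction preserves (4.2). There, up to a constant,
$$\Phi=-2N\ln\xi-3\ln\tau-2\ln w-\ln\kappa .$$
Since $w''=-\zeta h^2$, the direction minimizes
$$\tfrac12\Big[2Na_\xi^2+3a_\tau^2+2a_w^2+a_\kappa^2+\frac{2Nh^2}p\Big]-2Na_\xi-3a_\tau-2a_w-a_\kappa+n(1-\beta)a_\tau$$
subject to $N(a_\xi-h)+2pa_w+qa_\kappa=0$. Put $f=1-a_\xi$ and $g=h/p$. The Lagrange conditions show that the multiplier is $f+g$ and that
$$a_w=1-(f+g)p,\qquad a_\kappa=1-(f+g)q,\qquad nf-(N+3p)g=n(1-\beta).$$
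The constraint becomes $(N+Z)f+(Np+Z)g=Y$. Solving the last two equations gives $f>0$ and $g/f=\chi$. The numerator and denominator in (4.6) have a positive sum, so $\chi>-1$.

Set $\theta=\hat\alpha f$. Then $p'/p=a_w-a_\xi+h=f(1-p)$. Finally, $q=(N/2)T\kappa/\xi$, and the step multiplies $\kappa/\xi$ by $1+\hat\alpha(a_\kappa-a_\xi)$. This gives (4.5). □

### 4.3 The complexity estimate

By (4.4), progress $\pi$ uses up about $N\pi^2/2$ of the distance $p$. We show that, on average, a step restores only $O(|\pi|/\beta)$ of it.

**Theorem 2** *There are absolute constants $\nu_0$ and $C$ with the following property. Let $\nu\ge\nu_0$ and $0\le\gamma\le\sqrt{\nu+1}-1$. Apply to (4.1), from the starting point above, either the Newton directions or the symmetric directions, with any positive step sizes that keep the iterates in $Q$. Then*
$$\ln\mu(u_k)\le3+C\,\frac{(1+\gamma)k}{\nu}\qquad\text{for all }k.$$
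*Hence, for every $\epsilon\le1$, an $\epsilon$-solution requires $\Omega(\frac\nu{1+\gamma}\ln\frac\nu\epsilon)$ iterations. The damped method attains this order.*

**Proof:** We have $\beta\ge n^{-1/2}$, so $N\beta$ is large. Call a step *regular* if $\theta\min\{p,1\}\le5|\pi|/\beta$. By (4.4),
$$0<p_+\le p+\theta\min\{p,1\}(1+|\pi|)-N\pi^2/2, \tag{4.7}$$
and $p_+\le p$ whenever $p\ge1$.

We first prove by induction that $p\le30$ and $|\pi|\le1$ at every step. Suppose that $p\le30$. For a regular step, (4.7) gives
$$0<p_+\le p+5|\pi|/\beta-N\pi^2/4\le p+25/(N\beta^2)\le p+26.$$
For large $N$, the first two inequalities force $|\pi|\le1$. Treating $p<1$ and $p\ge1$ separately gives $p_+\le30$.

By Lemma 1, every symmetric step with $p\le30$ is regular. So is every Newton step with $p\le30$ and $q\le10$, because then
$$\chi\ge\frac{N\beta-O(1)}{N(1+p)+O(1)}\ge\frac\beta{5\max\{p,1\}}.$$
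An irregular step is thus a Newton step with $q>10$ and $|\chi|<1/5$. For it,
$$\Lambda:=(1+\chi)q-1\ge0.7q>7.$$
Since $q_+>0$, (4.5) gives $\theta<1/7$. Hence $|\pi|<\theta/5<1$ and $p_+\le p+1$, and again $p_+\le30$.

Now let $\psi(q)=\exp(-4/(1+q))$. This function is increasing, takes values in $(e^{-4},1)$, and satisfies $\psi(tq)\le t\psi(q)$ for $t\ge1$. Put $V=p\psi(q)$ for Newton directions and $V=p$ for symmetric directions. We claim that
$$V_+-V\le630|\pi|/\beta-N\pi^2/110. \tag{4.8}$$
For symmetric directions this follows from (4.7).

For a regular Newton step, (4.5) and $\chi>-1$ give $\psi(q_+)-\psi(q)\le|\pi|+2\theta$. Together with (4.7), this yields
$$V_+-V\le4\theta p+p|\pi|-e^{-4}N\pi^2/2.$$
Since $\theta p\le150|\pi|/\beta$, we obtain (4.8).

For an irregular step let $\tilde q=q(1-\theta\Lambda)\in(0,q)$. Then
$$\frac1{1+\tilde q}-\frac1{1+q}\ge\frac{\theta\Lambda q}{(1+q)^2}\ge\frac\theta2,$$
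so $\psi(q_+)\le(1+|\pi|)e^{-2\theta}\psi(q)$. By (4.7), $p_+\le p(1+2\theta)-N\pi^2/2$. Thus $V_+\le(1+|\pi|)V-N\pi^2/110$, which implies (4.8).

Let $\Sigma$ be the sum of $|\pi|$ over the first $k$ steps. Summing (4.8), and using $V_0\le1$, $V_k>0$ and the Cauchy–Schwarz inequality, we get
$$\frac{N\Sigma^2}{110k}\le1+\frac{630\Sigma}\beta .$$
Hence $\Sigma\le\max\{1,\,7\cdot10^4k/(N\beta)\}$. By (4.3), $\ln\mu(u_k)\le\ln(n/N)+2\Sigma$, which proves the estimate.

Since $\mu=\tau$, the first test in (2.1) is equivalent to $\mu\ge n/\epsilon$. This gives the lower bound, and Proposition 1 gives the matching upper bound. □

## 5 Small penalties: failure of the weak detectors

### 5.1 Two problems

Now let $K=\mathbb S^2_+\times\mathbb R^N_+\times\mathbb R_+$, with variables $(X,x,x_*)$ and the standard barrier. Thus $n=N+4$. Let $\eta>0$ be a small absolute constant, and put
$$M=\eta N,\qquad h=\sqrt{1-1/M},\qquad W=\begin{pmatrix}1&h\\h&1\end{pmatrix},\qquad B_1=M+2,\qquad B_2=M+N.$$
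Consider the following problems over $K$:
$$\min\Big\{x_*:\ X_{11}=-2,\ X_{22}+\sum x_i=0\Big\}, \tag{5.1}$$
$$\min\{x_*:\ X_{11}=1,\ X_{12}=0,\ x_i=X_{22}\ (i=1,\dots,N)\}. \tag{5.2}$$
We start (5.1) at $(X,S)=(W^{-1},W)$ and (5.2) at $(X,S)=(W,W^{-1})$. In both cases $y_0=0$ and all scalar cone variables equal 1, so the starts are central.

Problem (5.1) is strongly primal infeasible, with $\hat y=(-\frac12,0)$ and $R=1+M/2$. Problem (5.2) is solvable: take $X^*=\operatorname{diag}(1,0)$, all other primal variables zero, and $y^*=0$, which gives $R=M+2$. By Theorem 1, the original penalty settles both in $O(\sqrt\nu\ln\frac\nu\epsilon)$ iterations.

For (5.1), the equations of $Q$ give $s_*=\tau$ and $S_{11}=(\kappa+x_*)/2$. By symmetry, $x_*=\kappa$ throughout the run. The method therefore acts on a product $Q_1\times Q_2$, with $\Phi=\Phi_1+\Phi_2$ up to a constant. The factor $Q_1$ is bounded. It consists of the interior points $w=(X,x,\tau)$ with
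$$X_{11}+2\tau=B_1,\qquad X_{22}+\sum x_i=B_2,$$
and $\Phi_1=-\ln\det X-\sum\ln x_i-2\ln\tau$. The factor $Q_2$ has coordinates $(t,\kappa)$, with
$$S=\begin{pmatrix}\kappa&h\\h&t\end{pmatrix},\qquad s_i=t,\qquad \Phi_2=-\ln(\kappa t-h^2)-N\ln t-2\ln\kappa .$$
Moreover,
$$n\mu=L+\ell,\qquad L:=B_2t+B_1\kappa,\qquad \ell:=2hX_{12}.$$

For (5.2), the equations give $X_{11}=s_*=\tau$, $X_{12}=h$, $S_{11}+\kappa+x_*=B_1$ and $S_{22}+\sum s_i=B_2$. Again $x_*=\kappa$ by symmetry. We obtain the same system with $(X,x,\tau)$ and $(S,s,\kappa)$ exchanged, so it suffices to analyze (5.1).

Put $E=(n\beta)^2/N$. In the rest of the paper, $\eta$ is sufficiently small and $E$ is sufficiently large in terms of $\eta$. Since $\beta\le1$, this makes $N$, $M$ and $n\beta$ large. The letter $C$ and the $O(\cdot)$ notation stand for absolute constants, *independent of $\eta$*. Note that $B_2\ge n$ and that
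$$|\ell|\le2\sqrt{B_1B_2}\le B_2/2\quad\text{on }Q_1. \tag{5.3}$$

### 5.2 One step of the method

Let $\rho=(1-\beta)/\mu$ at the current point. The two components of the direction are the ordinary Newton directions of $\Phi_1+\rho\ell$ and $\Phi_2+\rho L$. Denote their decrements by $\lambda_1$ and $\lambda_2$. The common step size is $\alpha=1/(1+\sqrt{\lambda_1^2+\lambda_2^2})$.

We control the bounded factor by its gap in the potential. For $L\ge B_2$ define
$$\varphi(l)=\min\{\Phi_1(w):\ell(w)=l\},\qquad \varphi_L(l)=\varphi(l)+n(1-\beta)\ln(L+l),$$
$$G(w,L)=\Phi_1(w)+n(1-\beta)\ln(L+\ell(w))-\min\varphi_L .$$
The next lemma is proved in the appendix.

**Lemma 2** *For $L\ge B_2$ we have $\varphi_L''\ge1/(10M)$. If $l_L$ denotes the minimizer of $\varphi_L$, then:*

1. *$(\ell(w)-l_L)^2\le20M\,G(w,L)$;*
2. *$\sqrt{G(w,\cdot)}$ is Lipschitz on $[L,\infty)$ with constant $9n\sqrt M/L^2$;*
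3. *$G(w,L)\le1$ at every point where $\lambda_1\le1/2$.*

For the unbounded factor put
$$\delta=\kappa-\frac{h^2}t,\qquad r=\frac{h^2}{t\delta},\qquad v=\frac{(n\beta)^2}{N+r},\qquad \vartheta=\frac r{N+r}.$$
A large value of $r$ means that the point is close to the hyperbola $\kappa t=h^2$. Initially $t=1$ and $r=M-1$.

**Lemma 3** *Suppose that $t\ge1$, $r\ge M/2$ and $G\le E$. Then $t_+>t$, $\lambda_2^2\le C(v+1)$, and*
$$r/r_+-1\le C\alpha-\alpha^2v\vartheta/C, \tag{5.4}$$
$$G_+-G\le-\alpha\lambda_1^2/2+C\sqrt\eta\,\alpha(v+1). \tag{5.5}$$

**Proof:** The hypotheses and (5.3) give $\rho\le2/t$ and $B_1\delta=O(1)$. We first estimate
$$J:=N+1-\rho(B_2t-B_1h^2/t)=n\beta+\rho(\ell+2B_1h^2/t)+O(1),$$
where the second expression follows from $\rho(L+\ell)=n(1-\beta)$.

On the central path $\mu/t=x_i\le B_2/N$, so $t$ takes every value in $[1,\infty)$ there. Mark by hats a central point with our value of $t$. It satisfies
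$$\hat\mu\le2t,\qquad \hat X_{11}=\hat\mu/\hat\delta=B_1-2\hat\mu/\hat\kappa,\qquad \hat X_{12}=-h\hat X_{11}/t.$$
Therefore $B_1\hat\delta\le3\hat\mu$, and
$$\hat L-L=B_1(\hat\delta-\delta)=O(t),\qquad \hat\ell+2B_1h^2/t=4\hat\mu h^2/(t\hat\kappa)=O(t).$$
The point $\hat w$ minimizes $\Phi_1+\ell/\hat\mu$. Hence
$$\varphi_L'(\hat\ell)=-\frac n{\hat L+\hat\ell}+\frac{n(1-\beta)}{L+\hat\ell}=O(\beta).$$
By Lemma 2, $|\hat\ell-l_L|=O(M\beta)$ and $|\ell-l_L|\le\sqrt{20ME}=\sqrt{20\eta}\,n\beta$. We conclude that
$$J=n\beta(1+O(\sqrt\eta))+O(1).$$

As in Section 4, let $a_t,a_\delta,a_\kappa$ be logarithmic derivatives along the direction. Then
$$a_\kappa=\frac{a_\delta-ra_t}{1+r},\qquad \lambda_2^2=(N+1+2r)a_t^2+a_\delta^2+2a_\kappa^2,$$
and the Newton equations are
$$(N+1+2r)a_t=J-\frac{2r(1-a_\kappa)}{1+r},\qquad a_\delta=1-\rho B_1\delta+\frac{2(1-a_\kappa)}{1+r}.$$
Substitute these in $|a_\kappa|\le|a_t|+|a_\delta|/r$. Since $N$ and $r$ are large, we find $a_\kappa=O(1)$, and then $a_t,a_\delta=O(1)$ and
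$$\frac{n\beta}{C(N+r)}\le a_t\le\frac{Cn\beta}{N+r}.$$
This proves that $t_+>t$ and bounds $\lambda_2$. Expanding $\kappa_+t_+-h^2$ gives
$$r/r_+=(1+\alpha a_t)(1+\alpha a_\delta)-\alpha^2ra_t^2,$$
and (5.4) follows.

To prove (5.5), first move $w$ with $L$ fixed. Since $\alpha\le1/(1+\lambda_1)$ and the logarithm is concave, $G$ decreases by at least $\alpha\lambda_1^2/2$. Next move $L$. We have $L,L_+\ge B_2t\ge nt$ and $|L_+-L|\le C\alpha(nta_t+1)$. By Lemma 2, $\sqrt G$ increases by at most $C\alpha\sqrt M(a_t+1/n)$, which is $O(\sqrt E)$. So $G$ increases by at most
$$C\alpha\sqrt{ME}\,(a_t+1/n)\le C\sqrt\eta\,\alpha(v+1).\qquad\square$$

### 5.3 An invariant region

We now show that the iterates never leave the vicinity of the hyperbola.

**Theorem 3** *There are absolute constants $\eta,c_0>0$ with the following property. Let $\gamma\ge0$ and $1+\gamma\le c_0\sqrt\nu$. Apply the damped method to (5.1) or (5.2), from the central starts above. Then $\mu(u_k)\to\infty$, but*
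$$\kappa_k\le\min\{2,4/\mu(u_k)\}\ \text{ for (5.1)},\qquad \tau_k\le\min\{2,4/\mu(u_k)\}\ \text{ for (5.2)}.$$
*Thus, for $\epsilon<1/2$, the method never produces an $\epsilon$-certificate for the strongly infeasible problem (5.1), or an $\epsilon$-solution for the solvable problem (5.2). For $\epsilon\le1/n$ it passes neither test in (2.1) on either problem.*

**Proof:** We have $E\ge c_0^{-2}$, so $E$ is as large as required if $c_0$ is small. Define
$$V=G+\sqrt\eta\,E\ln(1+N/r),\qquad V^*=\sqrt\eta\,E\ln(1+2/\eta)\le E.$$
We prove by induction that $t\ge1$ and $V\le V^*$. These inequalities imply the hypotheses of Lemma 3.

At the start, $\Phi_1=\varphi(\ell)$ and $\varphi_L'(\ell)=-\beta$. Strong convexity gives $G\le5M\beta^2\le5\eta E$. Also
$$\ln(1+2/\eta)-\ln(1+N/(M-1))\ge\tfrac12.$$
Hence $V\le V^*$ initially.

Consider a step from a point satisfying the inductive hypothesis. Concavity in $1/r$ shows that $E\ln(1+N/r)$ increases by at most $v(r/r_+-1)$. So Lemma 3 gives
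$$V_+-V\le\alpha\Big[-\frac{\lambda_1^2}2+\sqrt\eta\Big(C(v+1)-\frac{\alpha v^2\vartheta}C\Big)\Big]. \tag{5.6}$$
If the bracket is nonpositive, the induction step is complete. Otherwise
$$\lambda_1^2\le C\sqrt\eta\,(v+1)\qquad\text{and}\qquad\alpha v^2\vartheta\le C(v+1).$$
The first inequality and the bound on $\lambda_2$ give $1/\alpha\le C\sqrt{v+1}$. The second then yields $v\le C/\vartheta^2$.

If $r\le N$, then $v\ge E/2$ and $\vartheta\ge\eta/4$, which is impossible for large $E$. Hence $r>N$, so $\vartheta>1/2$ and $v\le C$. For small $\eta$ it follows that $\lambda_1\le1/2$, and Lemma 2 gives $G\le1$. Moreover, $E\ln(1+N/r)\le EN/r\le2v$. By (5.6), $V_+\le C\le V^*$ for large $E$. This completes the induction.

At every iterate we now have $\kappa=h^2(1+1/r)/t\le2/t$, and $\mu\le2t$ by (5.3). These give the stated bounds, and $\mu(u_k)\to\infty$ by Proposition 1. The last assertion follows because $\tau<B_1<n$ for (5.1), and $\kappa<B_1<n$ for (5.2). □

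Theorems 1 and 3 place the threshold for detection by the damped method at order $\sqrt\nu$. They leave open the range $c_0\sqrt\nu<1+\gamma<\sqrt{\nu+1}$. Note also that (5.1) is not strictly infeasible, since every certificate has $\hat s_*=0$. The strong detector of [10, Section 7] therefore cannot certify its infeasibility either.

## Appendix. The bounded factor

**Proof of Lemma 2:** Since $\Phi_1$ is a nondegenerate barrier on a bounded set, $\varphi$ is smooth. So is
$$\Psi(\rho):=\max_{w\in Q_1}\{-\rho\ell(w)-\Phi_1(w)\},\qquad\rho\in\mathbb R,$$
and $\varphi''=1/\Psi''$ at corresponding points. Dualizing the two equations of $Q_1$ gives, up to a constant,
$$\Psi(\rho)=\min_{t,\kappa}\{B_2t+B_1\kappa-N\ln t-2\ln\kappa-\ln(\kappa t-h^2\rho^2)\}.$$
At the minimizer, $N/t\le B_2$ and $2/\kappa\le B_1$.

Substitute $\kappa=\delta+h^2\rho^2/t$, and freeze $(t,\delta)$ at their optimal values for a given $\rho$. This gives a smooth majorant of $\Psi$ that touches it at that $\rho$. Along it, $\kappa''=2h^2/t$ and $(\kappa')^2\le4h^2\kappa/t$. Hence
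$$\Psi''\le\Big(B_1-\frac2\kappa\Big)\kappa''+\frac{2(\kappa')^2}{\kappa^2}\le\frac{2B_1+4/\kappa}t\le\frac{4B_1B_2}N\le5M.$$
Thus $\varphi''\ge1/(5M)$. By (5.3), the logarithmic term of $\varphi_L$ has second derivative at least $-4/n$. Since $M\le n/40$, we obtain $\varphi_L''\ge1/(10M)$. Part 1 follows.

For part 2, the envelope theorem and part 1 give
$$\Big|\frac{\partial G}{\partial L}\Big|=n(1-\beta)\Big|\frac1{L+\ell}-\frac1{L+l_L}\Big|\le\frac{4n\sqrt{20MG}}{L^2}.$$

For part 3, let $f=\Phi_1+\rho\ell$ with the current $\rho$, and subtract a constant so that $\min f=0$. Then $f(w)\le\omega_*(1/2)<1/2$. For any $\tilde w\in Q_1$, the bound on $\varphi''$ gives
$$(\ell(\tilde w)-\ell(w))^2\le20M\,[f(\tilde w)+f(w)].$$
Consequently,
$$G(\tilde w,L)-G(w,L)\ge f(\tilde w)-f(w)-\frac2n(\ell(\tilde w)-\ell(w))^2\ge-2f(w)\ge-1.$$
Choosing $\tilde w$ with $G(\tilde w,L)=0$ completes the proof. □
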